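# How Much of the Convex Hull Does Agnostic Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to obtain fast rates in agnostic learning with squared loss is to replace a nonconvex class by its convex hull. We ask whether a nonconvex superclass can be cheaper. The input distribution is fixed, classes take values in $[-1,1]$, and labels take values in $[-b,b]$. Suppose that $F$ has polynomial uniform covering numbers and doubling dimension $d$. We construct a superclass in which empirical minimization has sample complexity $\varepsilon^{-1-d/(d+4)}$, up to logarithms and uniformly over targets. The corresponding bound for the convex hull is $\varepsilon^{-1-d/(d+2)}$. If $F$ is also $\pm1$-valued, our bound becomes $1/\varepsilon$ up to logarithms. For $b>4$ we prove that, in the worst case, no superclass chosen independently of $\varepsilon$ and no proper learning rule improves the exponent $1+d/(d+4)$. If $d$ controls only the global covering numbers, the exponent of the convex hull is optimal in the same sense.

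## 1 Introduction

Lee, Bartlett and Williamson [10] showed that convexity improves the sample complexity of agnostic learning with squared loss, and proposed learning the convex hull of a class that is not convex. This is expensive. If $F$ has covering numbers of order $\rho^{-d}$, its convex hull may have metric entropy of order $\rho^{-2d/(d+2)}$ [5, 2, 3]. The resulting sample complexity is $\varepsilon^{-1-d/(d+2)}$. That entropy is attained by shallow threshold networks [19].

Mendelson and Williamson [16] observed that convexity is more than one needs. It suffices that the target stay away from the points that have several best approximations in the class. The observation was developed in [14], and related notions of effective convexity were studied in [13, 6]. In these works the class is given, and the bounds deteriorate at unfavourable targets.

Their criterion suggests a design problem. One could add to $F$ just enough functions to make *every* bounded target favourable, and stop well short of the convex hull. We determine how much this can save. The table gives the smallest exponent of $1/\varepsilon$ in the sample complexity of a superclass of $F$. The first two rows are worst cases over classes with polynomial uniform covering numbers.

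| The class $F$ | Convex superclasses | All superclasses |
|---|---|---|
| covering exponent $d$ | $1+\frac d{d+2}$ | $1+\frac d{d+2}$ |
| doubling dimension $d$ | $1+\frac d{d+2}$ | $1+\frac d{d+4}$ |
| homogeneous halfspaces, uniform measure on $S^\ell$ | $1+\frac{\ell}{\ell+1}$ | $1$ |

The last column is our contribution. The superclass may depend on the input distribution and the label range, but not on $\varepsilon$. The upper bounds hold for every bounded label range. The lower bounds assume that labels may range over $[-b,b]$ with $b>4$, while classes take values in $[-1,1]$.

A learner for a superclass $G$ must compete with all of $G$. This separates our problem from improper learning, where procedures such as those of [1, 15] leave $F$ but compete only with $F$. Geometrically, we seek an economical analogue of a set of positive reach [7] containing $F$. Hulls of prescribed reach in Euclidean space are studied in [4], where it is shown that a smallest one need not exist.

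Section 2 fixes the terminology. Section 3 constructs the superclass and bounds its sample complexity. Section 4 shows that every superclass with a fast rate must contain a distorted copy of a large part of the convex hull, for suitable $F$, and deduces the lower bounds.

## 2 Definitions, Notation and Background Results

Let $\mu$ be a probability measure on $\mathcal X$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L_2(\mu)$ and $L_1(\mu)$. A *class* is a nonempty set of measurable functions from $\mathcal X$ to $[-1,1]$. Distances, closures and covering numbers $N(\rho,G)$ refer to $L_2(\mu)$ unless stated otherwise. A set is *$\rho$-separated* if distinct members are at distance at least $\rho$. Following [16], a *nup point* of a closed class is a function with more than one best approximation in it. We make the usual measurability assumptions on suprema and empirical minimizers.

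Fix $b\ge1$. A learning problem is a pair $(X,Y)$ with $X\sim\mu$ and $|Y|\le b$. Its *target* is $\mathbb E(Y|X)$. The excess risk of $g$ in a class $G$ is
$$L(g)=\mathbb E(g(X)-Y)^2-\inf_{g'\in G}\mathbb E(g'(X)-Y)^2 .$$
The average over a sample of size $n$ is denoted by $\mathbb E_n$.

**Definition 1.** *Let $n_G(\varepsilon)$ be the least $n\geq 1$ for which some rule, mapping $n$ independent examples to a member $\hat g$ of $G$, satisfies $\Pr\{L(\hat g)\le\varepsilon\}\ge3/4$ for every learning problem. The exponent of $G$ is*
$$\kappa(G)=\limsup_{\varepsilon\to0}\frac{\log n_G(\varepsilon)}{\log(1/\varepsilon)} .$$

The rule may be randomized and may know $\mu$, but it does not know the target.

Call $F$ *parametric* if there is an $A$ such that $N(\rho,F,L_2(\nu))\le(A/\rho)^A$ for every probability measure $\nu$ and every $0<\rho\le1$. This is the entropy assumption of [16, Corollary 1] with $p=1$, and it holds for VC classes. The value of $A$ will affect only constants and logarithms. The exponents depend on the following quantities.

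**Definition 2.** *Let $F$ be parametric. In each item, the inequalities must hold with some constant $A$ for all $0<\rho\le 1$.*

1. *$F$ has covering exponent $d$ if its $\rho$-separated subsets have at most $A\rho^{-d}$ elements.*
2. *$F$ has doubling dimension $d$ if, for every $r\ge\rho$, its $\rho$-separated subsets of diameter at most $r$ have at most $A(r/\rho)^d$ elements.*
3. *$F$ has type $(q,s)$, where $1\le q\le2$ and $s\ge0$, if*
$$\|f-f'\|_1\le A\|f-f'\|^q\qquad(f,f'\in F),\tag{1}$$
*and, for every $t\ge1$, its $\rho$-separated subsets of diameter at most $t\rho^{q/2}$ have at most $At^A\rho^{-s}$ elements.*

Inequality (1) always holds with $q=1$, and it holds with $q=2$ for $\pm1$-valued classes. Covering exponent $d$ implies type $(1,d)$. Doubling dimension $d$ together with (1) implies type $(q,d(1-q/2))$. Counting points at two scales related by a power, as in the last item, is the idea behind the Assouad spectrum [8].

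We need the following consequence of a relative deviation inequality.

**Theorem 1** ([9, Theorem 3]). *Let $H$ be a set of functions into $[0,4]$ with $N(\rho,H,L_1(\nu))\le(A/\rho)^A$ for all $\nu$ and $0<\rho\le1$. There is a constant $C=C(A)$ such that, for $n\ge3$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathbb E_nh\le2\,\mathbb Eh+C\log(n/\delta)/n\qquad\text{for all }h\in H .$$

For the lower bounds we use labels $Y\in\{-b,b\}$, whose law is determined by the target. The Kullback–Leibler divergence between samples of size $n$ with targets $t$ and $t'$ is at most
$$n\int\frac{(t-t')^2}{b^2-t'^2}\,d\mu .\tag{2}$$
Suppose a test identifies each of $Q$ distributions with probability at least $3/4$, and their pairwise divergences are at most $I$. Fano's inequality gives $\frac34\log Q\le I+\log2$. For $Q=2$, Pinsker's inequality gives $I\ge1/2$. See [20] for both.

## 3 Uniform Agnostic Learnability of a Nonconvex Superclass

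Let $F$ have type $(q,s)$. We form mixtures of members of $F$, but let a mixture use the fine detail of a function only when it lies close to that function. The main result of the section is Theorem 2. Constants $C$ in this section may depend on $F,q,s$ and $b$.

For $j\ge0$ choose a maximal $2^{-j}$-separated set $N_j\subset F$, so that $\log|N_j|\le C(j+1)$. Choose $\pi_jf\in N_j$ with $\|f-\pi_jf\|\le2^{-j}$, and put $\pi_\infty f=f$. Set
$$\tau_j=2^{-jq},\qquad r_j^2=Kj^3\tau_j\qquad(j\ge1),$$
where $K\ge\max\{1,180A\}$ will be fixed below. By (1), $\|\pi_jf-\pi_{j-1}f\|_1\le9A\tau_j$.

A *weighting* $w$ assigns to each $f\in F$ a sequence $w_0(f)\ge w_1(f)\ge\dots\ge0$, such that $w_0$ is a finitely supported probability distribution. It describes a random pair $(\mathbf f,T)$, with $T\in\{0,1,\dots,\infty\}$, through $\Pr\{\mathbf f=f,\ T\ge j\}=w_j(f)$. Define pointwise
$$x(w)=\mathbb E\,\pi_T\mathbf f .$$
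This is a countable mixture of members of $F$, and it is affine in $w$. In $L_2(\mu)$,
$$x(w)=\sum_fw_0(f)\pi_0f+\sum_{j\ge1}\sum_fw_j(f)(\pi_jf-\pi_{j-1}f).\tag{3}$$
For $j\ge1$ and $v\in N_j$, define the *load* of $v$ and its *capacity* at a function $x$ by
$$w_j[v]=\sum_{f:\,\pi_jf=v}w_j(f),\qquad\varphi_{j,v}(x)=\exp\big(1-\|x-v\|^2/r_j^2\big).$$
The loads at each level sum to at most one.

**Definition 3.** *A weighting is feasible if $w_j[v]\le\varphi_{j,v}(x(w))$ for all $j\ge1$ and $v\in N_j$. Let $F^+=\{x(w):w\text{ feasible}\}$.*

The class $F^+$ lies in the closed convex hull of $F$. It contains each $f\in F$: take $w_j(f)=1$ for all $j$, and note that $\|f-\pi_jf\|^2\le4^{-j}\le r_j^2$.

We measure infeasibility by the overloads
$$O_j(w)=\sum_{v\in N_j}\big(w_j[v]-\varphi_{j,v}(x(w))\big)_+,\qquad O(w)=\sum_{j\ge1}\tau_jO_j(w).$$

**Lemma 1.** *For every weighting $w$ there is an $h\in F^+$ with $\|h-x(w)\|_1\le36A\,O(w)$.*

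*Proof.* Write $x=x(w)$. Let $\theta_j(v)=\min\{1,\varphi_{j,v}(x)/w_j[v]\}$, with $\theta_j(v)=1$ when $j=0$ or the load vanishes. Define
$$w'_j(f)=\min_{0\le i\le j}\theta_i(\pi_if)\,w_i(f),\qquad x'=x(w').$$
Then $w'$ is a weighting, $w'\le w$, and $w'_j[v]\le\varphi_{j,v}(x)$. Since $w_j\le w_i$ for $i\le j$,
$$\sum_f\big(w_j(f)-w'_j(f)\big)\le\sum_{i=1}^j\sum_f\big(1-\theta_i(\pi_if)\big)w_i(f)=\sum_{i=1}^jO_i(w).$$
By (3) and $\sum_{j\ge i}\tau_j\le2\tau_i$, it follows that $\|x'-x\|_1\le18A\,O(w)$.

Moving from $x$ to $x'$ changes the capacities. All the functions are bounded by one, so $\|x'-v\|^2-\|x-v\|^2\le4\|x'-x\|_1$. Hence
$$\varphi_{j,v}(x')\ge w'_j[v]\big(1-4\|x'-x\|_1/r_j^2\big).$$
Summing over $v$ and $j$ gives
$$O(w')\le4\|x'-x\|_1\sum_{j\ge1}\frac{\tau_j}{r_j^2}\le\frac{90A}{K}\,O(w)\le\frac12O(w).$$

Iterate this operation. The weightings $w^{(k)}$ decrease to a weighting $w^*$, and $x(w^{(k)})\to x(w^*)$ by dominated convergence in (3). Letting $k\to\infty$ in $w^*_j[v]\le\varphi_{j,v}(x(w^{(k)}))$ shows that $w^*$ is feasible. The displacements in $L_1(\mu)$ sum to at most $36A\,O(w)$. ∎

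**Lemma 2.** *For $g_0,g_1\in F^+$ there is an $h\in F^+$ such that*
$$\Big\|h-\frac{g_0+g_1}2\Big\|_1\le\frac CK\|g_0-g_1\|^2,$$
*where $C$ does not depend on $K$.*

*Proof.* Let $w$ be the average of feasible weightings for $g_0$ and $g_1$. Put $x=x(w)=(g_0+g_1)/2$ and $D=\|g_0-g_1\|$. We claim that
$$O_j(w)\le(3+\log|N_j|)\,D^2/r_j^2 .\tag{4}$$
Since $O_j(w)\le1$, we may assume $D\le r_j$.

Fix $v\in N_j$. Let $\lambda_0,\lambda_1$ be its loads in the two weightings, and let $\lambda$ be their average. Set
$$u_i=\frac{\|g_i-v\|^2}{r_j^2},\qquad u=\frac{\|x-v\|^2}{r_j^2},\qquad z=\frac{u_0-u_1}2=\frac{\langle g_0-g_1,x-v\rangle}{r_j^2}.$$
Feasibility and $u\le(u_0+u_1)/2$ give
$$\lambda\le e^{1-(u_0+u_1)/2}\cosh z\le\varphi_{j,v}(x)\cosh z .$$
Therefore
$$(\lambda-\varphi_{j,v}(x))_+\le\lambda\Big(1-\frac1{\cosh z}\Big)\le\frac{\lambda z^2}2\le\frac{D^2}{2r_j^2}\,\lambda u .$$
Whenever $\lambda_i>0$, we have $u\le2u_i+\frac12\le\frac52+2\log(1/\lambda_i)$. Also $\sum_v\lambda_i\log(1/\lambda_i)\le1+\log|N_j|$, because the loads sum to at most one. Thus $\sum_v\lambda u\le\frac92+2\log|N_j|$, which proves (4).

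Consequently $O(w)\le CD^2K^{-1}\sum_jj^{-2}$, and Lemma 1 completes the proof. ∎

We now fix $K$ so large that the coefficient in Lemma 2 is at most $1/(16(b+1))$.

**Corollary 1.** *For every learning problem, the excess risk in $F^+$ satisfies*
$$L(g_0)+L(g_1)\ge\tfrac14\|g_0-g_1\|^2\qquad(g_0,g_1\in F^+).\tag{5}$$

*Proof.* The risk of the midpoint is the average of the two risks minus $\|g_0-g_1\|^2/4$. The loss is $2(b+1)$-Lipschitz on $[-1,1]$. Hence the function $h$ of Lemma 2 satisfies
$$0\le L(h)\le\tfrac12\big(L(g_0)+L(g_1)\big)-\tfrac14\|g_0-g_1\|^2+\tfrac18\|g_0-g_1\|^2 .\qquad∎$$

In the terminology of [16, Lemma 1], the closure of $F^+$ satisfies the geometric condition with $\alpha=3/4$ at every target bounded by $b$.

It remains to show that $F^+$ is small. Fix $n\ge3$, and put $J=\lceil\log_2n\rceil$ and $\mathcal N=\bigcup_{j\le J}N_j$. Then $\sum_{j\le J}|N_j|\le n^C$. For $g=x(w)$, define its truncation at level $i$ by $g^{(i)}=\mathbb E\,\pi_{T\wedge i}\mathbf f$.

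**Lemma 3.** *For each $i\le J$ there is a finite class $H$ with $\log|H|\le C2^{is}(\log n)^C$ such that, for every feasible weighting, $g^{(i)}$ is within $4/n$ of $H$ in the supremum norm.*

*Proof.* In the mixture defining $g^{(i)}$, the mass placed on $v\in N_j$ at level $j\ge1$ is at most $w_j[v]\le\varphi_{j,v}(g)$. For a sufficiently large $C$, the pairs $(j,v)$ with $\|g-v\|^2>Cr_j^2\log n$ therefore have total mass at most $1/n$. Move this mass to a point of $N_0$.

The points remaining at level $j$ are $2^{-j}$-separated and have diameter at most $C(\log n)^22^{-jq/2}$. By the definition of type, the new mixture uses at most $m\le C2^{is}(\log n)^C$ points of $\mathcal N$, where the integer $m$ does not depend on $w$.

Round its coefficients down to multiples of $1/(mn)$, and give the remainder to one of the points. Each of the two modifications changes the function by at most $2/n$. There are at most $(|\mathcal N|(mn+1))^m$ possible results. ∎

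The part of $g$ beyond level $i$ is handled by Maurey's sampling argument [17]. Separating a coarse part from a sampled remainder is familiar from the study of convex hulls [2, 12].

**Theorem 2.** *Let $F$ have type $(q,s)$, and let $\hat g$ minimize the empirical squared loss over $F^+$ to within $1/n$. For every learning problem, every $n\ge3$ and every $0<\delta<1$, with probability at least $1-\delta$,*
$$L(\hat g)\le C\,n^{-\frac{s+2}{2s+2}}(\log n)^C\log(2/\delta).$$
*In particular, $\kappa(F^+)\le1+s/(s+2)$. If $F$ has covering exponent $d$, the same conclusions hold for $\operatorname{conv}F$ with $s=d$.*

The last assertion is the familiar rate for convex hulls. We include it to make the comparison under identical assumptions.

*Proof.* Put $\Lambda=\log(n/\delta)$, $i=\lceil(\log_2n)/(2s+2)\rceil$ and $k=\lceil2^{is}\rceil$. Apply Theorem 1 to the functions $|f-f'|$ and $(f-f')^2$. With probability at least $1-\delta/2$, all $f,f'\in F$ satisfy
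$$\mathbb E_n|f-f'|\le2\|f-f'\|_1+\frac{C\Lambda}n,\qquad\mathbb E_n(f-f')^2\le2\|f-f'\|^2+\frac{C\Lambda}n .\tag{6}$$

Take $H$ from Lemma 3. Let $\mathcal W$ consist of the functions $h+(a_1+\dots+a_k)/k$ with $h\in H$ and $a_1,\dots,a_k\in\mathcal N-\mathcal N$. They are bounded by $3$, and $\log|\mathcal W|\le Ck(\log n)^C$. Fix $g_0\in F^+$ with $L(g_0)\le1/n$, and write
$$Z(u)=(\mathbb E-\mathbb E_n)\big[(u(X)-Y)^2-(g_0(X)-Y)^2\big].$$
For $u\in\mathcal W$, the expression in brackets is bounded in absolute value by $C|u(X)-g_0(X)|$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,
$$Z(u)\le\tfrac18\|u-g_0\|^2+C(\log|\mathcal W|+\Lambda)/n\qquad(u\in\mathcal W).\tag{7}$$

Assume (6) and (7), and let $g=x(w)$ with $w$ feasible. Choose $h\in H$ within $4/n$ of $g^{(i)}$. Consider the random function
$$a=\pi_{T\wedge J}\mathbf f-\pi_{T\wedge i}\mathbf f\in\mathcal N-\mathcal N ,$$
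which satisfies $\|a\|\le2^{1-i}$, and put $\bar g=h+\mathbb E_aa$. The remainder $g-g^{(J)}$ is a mixture of differences of members of $F$ at distance at most $2/n$. Hence (6) gives
$$\|g-\bar g\|_1+\mathbb E_n|g-\bar g|\le C\Lambda/n .\tag{8}$$

Let $u=h+(a_1+\dots+a_k)/k$, where the $a_l$ are independent copies of $a$. Pointwise,
$$\mathbb E_a(u-y)^2=(\bar g-y)^2+\operatorname{Var}_a(a)/k .$$
By (6), both the true and the empirical mean of $\operatorname{Var}_a(a)$ are at most $C(4^{-i}+\Lambda/n)$. Average (7) over $u$, and use (8) to replace $\bar g$ by $g$. We obtain
$$Z(g)\le\tfrac18\|g-g_0\|^2+C\eta,\qquad\eta=\frac{4^{-i}}k+\frac{\log|\mathcal W|+\Lambda}n .$$
This holds for all $g\in F^+$. At $g=\hat g$, inequality (5) yields
$$L(\hat g)-L(g_0)\le Z(\hat g)+\frac1n\le\frac12\big(L(\hat g)+L(g_0)\big)+C\eta .$$
Thus $L(\hat g)\le C\eta$. Our choice of $i$ and $k$ gives the stated rate.

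Members of $\operatorname{conv}F$ correspond to weightings that are constant in $j$. For this class (5) follows from convexity. Lemma 3 holds with $s=d$ by rounding alone, since $\sum_{j\le i}|N_j|\le C2^{id}$. The rest of the proof is unchanged. ∎

For doubling dimension $d$ we may take $s=d/2$, which gives $\kappa(F^+)\le1+d/(d+4)$. If $F$ is also $\pm1$-valued we may take $s=0$.

## 4 The Lower Bound

Throughout this section $b>4$. We first extract two geometric consequences of a small exponent. The second uses the two-point idea of [10]. That argument was questioned in [16] and revisited in [11], so we prove the version that we need.

**Lemma 4.** *Let $G$ be a class.*

1. *If $\kappa>\max\{1,\kappa(G)\}$, then $\log N(r,G)=O(r^{2-2\kappa})$ as $r\to0$.*
2. *If $\kappa(G)<2$, then the closure of $G$ is compact and has no nup point $t$ with $\|t\|_\infty\le4$.*

*Proof.* Take $Q$ members of $G$ that are $r/2$-separated and lie in a ball of radius $r\le1$. When one of them, $g$, is the target, the excess risk of $\hat g$ is $\|\hat g-g\|^2$. Learning to accuracy $r^2/17$ therefore identifies it. By (2) and Fano's inequality,
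$$\log Q\le C+Cr^2n_G(r^2/17)\le C'r^{2-2\kappa}.$$
Start from the unit ball and sum this estimate over dyadic radii. This proves the first assertion, and also the compactness in the second.

Suppose that $\|t\|_\infty\le4$ and that $t$ has best approximations $g_0,g_1$ in the closure, with $D=\|g_1-g_0\|>0$. Consider the targets $t_\pm=t\pm\eta(g_1-g_0)$, where $\eta=2\varepsilon/D^2$. For small $\varepsilon$ they are bounded away from $\pm b$.

Up to an additive constant, the risk at a target $t$ is $R_t(g)=\|g\|^2-2\langle t,g\rangle$. The two excess risks of any $g\in G$ thus sum to at least
$$R_{t_+}(g)-R_{t_+}(g_1)+R_{t_-}(g)-R_{t_-}(g_0)\ge2\eta D^2=4\varepsilon .$$
A rule of accuracy $\varepsilon$ consequently distinguishes $t_+$ from $t_-$. By (2) and Pinsker's inequality, $n_G(\varepsilon)\ge c/\varepsilon^2$, contrary to $\kappa(G)<2$. ∎

The next lemma is a version, for bounded targets, of the classical fact that a compact set with unique best approximations in a Hilbert space is convex (see [21]). Conditions in which one hypothesis performs as well as a mixture also appear in [6].

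**Lemma 5.** *Let $G$ be a compact class with no nup point of supremum norm at most $4$. Given $g_0,g_1\in G$, put $x=(g_0+g_1)/2$ and $v=\|g_0-g_1\|^2/4$. There is an $h=h(g_0,g_1)\in G$ such that*
$$\|h-x\|_1\le\frac v6,\qquad\|h-c\|^2\le\|x-c\|^2+\frac25v\quad\text{whenever }\|c\|_\infty\le1 .\tag{9}$$

*Proof.* The set $\mathcal T=\{t:\|t\|_\infty\le4\}$ is convex and weakly compact in $L_2(\mu)$. The function
$$\Delta(t,g)=\|g-t\|^2-\tfrac12\big(\|g_0-t\|^2+\|g_1-t\|^2\big)$$
is affine and weakly continuous in $t$. Hence $\Psi(t)=\min_{g\in G}\Delta(t,g)$, which is nonpositive, attains its maximum on $\mathcal T$ at some $t_0$. Let $h$ be the best approximation of $t_0$.

For $t\in\mathcal T$ and $0<\eta<1$, let $h_\eta$ be the best approximation of $t_\eta=(1-\eta)t_0+\eta t$. Then
$$\Psi(t_0)\ge\Psi(t_\eta)\ge(1-\eta)\Psi(t_0)+\eta\Delta(t,h_\eta),$$
so $\Delta(t,h_\eta)\le0$. Compactness and uniqueness imply $h_\eta\to h$ as $\eta\to0$. Thus $\|h-t\|^2\le\|x-t\|^2+v$ for every $t\in\mathcal T$.

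Write $e=h-x$ and take $t=-4\operatorname{sign}e$. This gives
$$\|e\|^2+2\langle x,e\rangle+8\|e\|_1\le v ,$$
which implies the first inequality in (9). It also bounds $\|h-c\|^2-\|x-c\|^2$ by $v-6\|e\|_1$. The same difference equals $\langle e,h+x-2c\rangle$, which is at most $4\|e\|_1$. Combine these two bounds with weights $2/5$ and $3/5$. ∎

We apply this substitute for averaging repeatedly, starting from the following configuration.

**Definition 4.** *Let $M\ge2$ be a power of two and let $\mu(S)=\sigma^2$ with $\sigma>0$. Let $e_l=\mathbf 1_S\chi_l/\sigma$ for $l\le M$, where the $\chi_l$ are independent uniform signs under $\mu(\cdot|S)$. Write $\Pi u=(\langle u,e_l\rangle)_{l\le M}$. An $(M,\rho,\sigma,D)$-cluster is a set of $2M$ functions, of diameter at most $D$, whose images under $\Pi$ are the vectors $\pm\rho\mathbf e_1,\dots,\pm\rho\mathbf e_M$. Here $(\mathbf e_l)$ is the standard basis of $\mathbb R^M$.*

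Averages of orthogonal vectors are the usual source of entropy lower bounds for convex hulls [12, 19]. The difficulty here is that the errors in Lemma 5 can be much larger than the distances between the averages. We show that, after projection, they amount to a common translation and a small fluctuation.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let a compact class $G$ contain an $(M,\rho,\sigma,D)$-cluster. Suppose that $G$ has no nup point of supremum norm at most $4$, and that*
$$D\le1,\qquad\rho\sigma\ge C_0D^2\sqrt{\log(e/D)} .\tag{10}$$
*Then*
$$N\Big(\frac{\rho}{50\sqrt M},\,G\Big)\ge\frac34e^{M/10}.$$
*If $G$ is convex, the conclusion holds without (10).*

*Proof.* Let $\xi_0$ be uniform on the cluster. Recursively set $\xi_{j+1}=h(\xi_j,\xi'_j)$, where $\xi'_j$ is an independent copy of $\xi_j$. Thus $\xi_j\in G$ is computed along a binary tree from $2^j$ independent members of the cluster. Put
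$$c_j=\mathbb E\xi_j,\qquad V_j=\mathbb E\|\xi_j-c_j\|^2,\qquad W_j=\big(\mathbb E\|\xi_j-c_j\|^4\big)^{1/2}.$$

*Step 1: the distributions contract.* Let $a=\|\xi_j-c_j\|^2$, $a'=\|\xi'_j-c_j\|^2$ and $\gamma=\langle\xi_j-c_j,\xi'_j-c_j\rangle$. The second inequality in (9) reads
$$\|\xi_{j+1}-c_j\|^2\le\tfrac7{20}(a+a')+\tfrac3{10}\gamma .\tag{11}$$
Since $\mathbb E\gamma=0$, taking expectations gives
$$V_{j+1}+\|c_{j+1}-c_j\|^2\le0.7\,V_j .$$
Next, $\mathbb E(a+a')^2=2W_j^2+2V_j^2$ and $\mathbb E\gamma^2\le V_j^2$. The root mean square of the right side of (11) is therefore at most $W_j/2+V_j$. Using $\|y+z\|^2\le1.2\|y\|^2+6\|z\|^2$ to change the centre, we get $W_{j+1}\le0.6\,W_j+6V_j$. As $V_0,W_0\le D^2$, induction gives
$$V_j\le0.7^jD^2,\qquad W_j\le60\cdot0.7^jD^2 .\tag{12}$$

*Step 2: the projected errors decay.* Let $|\cdot|$ also denote the Euclidean norm. Set $p=100+\log(1/D)$ and $\theta=1-1/p\geq 0.99$. Khintchine's inequality bounds the $L_p(\mu(\cdot|S))$ norm of $\sum_ly_l\chi_l$ by $\sqrt p\,|y|$. By Hölder's inequality, every $u$ with $\|u\|_\infty\le2$ satisfies
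$$|\Pi u|\le\sigma\sqrt p\,\Big(\sigma^{-2}\int_S|u|^{1/\theta}d\mu\Big)^\theta\le\frac{2\sqrt p}\sigma\,\|u\|_1^\theta .$$
Apply this to $u_j=\xi_{j+1}-(\xi_j+\xi'_j)/2$. By (9), $\|u_j\|_1\le(a+a')/2$, whose root mean square is at most $W_j$. Jensen's inequality, (12) and $D^{2\theta}\le e^2D^2$ now give
$$\big(\mathbb E|\Pi u_j|^2\big)^{1/2}\le\frac{C\sqrt p\,D^2}\sigma\,0.7^{0.99j},\tag{13}$$
with $C$ absolute.

*Step 3: the fluctuation stays small.* Let $Z_j\in\mathbb Z^M$ be the sum of the signed basis vectors belonging to the $2^j$ leaves of $\xi_j$. Define
$$U_j=\Pi\xi_j-\rho2^{-j}Z_j,\qquad s_j=\big(\mathbb E|U_j-\mathbb EU_j|^2\big)^{1/2}.$$
Then $U_0=0$ and $U_{j+1}=(U_j+U'_j)/2+\Pi u_j$, where $U'_j$ is an independent copy of $U_j$. Hence
$$s_{j+1}\le s_j/\sqrt2+\big(\mathbb E|\Pi u_j|^2\big)^{1/2}.$$
Since $\sqrt2\cdot0.7^{0.99}<1$, inequality (13) shows that $2^{j/2}s_j\le C'\sqrt p\,D^2/\sigma$ for all $j$. For a sufficiently large $C_0$, condition (10) yields
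$$s_j\le2^{-j/2}\rho/100 .\tag{14}$$
If $G$ is convex, take $h$ to be the midpoint. Then $U_j=0$, so (14) holds without (10).

*Step 4: counting.* Stop when the number of leaves is $k=M/2$, and drop the index $j$. By (14), the event
$$\mathcal E=\big\{|U-\mathbb EU|\le\rho/(50\sqrt k)\big\}$$
has probability at least $3/4$. Fix a ball in $L_2(\mu)$ of radius $\rho/(50\sqrt M)$. The map $\Pi$ is a contraction, because the $e_l$ are orthonormal. So if $\mathcal E$ occurs and $\xi$ is in this ball, then $Z$ lies in a fixed Euclidean ball of radius $\sqrt k/25$.

Any two lattice points of the latter ball are within $2\sqrt k/25$ of each other. Their number is therefore at most
$$e^{5\cdot4k/625}\Big(\sum_{z\in\mathbb Z}e^{-5z^2}\Big)^{2k}\le e^{0.06k}.$$

Condition on the indices $l$ of the $k$ leaves, leaving their signs random. If $I$ distinct indices occur, each value of $Z$ has conditional probability at most $2^{-I}$. Each successive index is new with conditional probability at least $1/2$, so $\mathbb E2^{-I}\le(3/4)^k$.

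The probability that $\mathcal E$ occurs and $\xi$ lies in the given ball is thus at most $e^{0.06k}(3/4)^k\le e^{-k/5}$. A cover of $G$ needs at least $\frac34e^{k/5}$ such balls. ∎

Condition (10) compares the $L_1$ size $\rho\sigma$ of a detail with the squared diameter of the cluster. Up to logarithms, this is the relation between $\tau_j$ and $r_j^2$ in Section 3, which is why the two bounds meet.

**Theorem 4.** *Let $b>4$ and $d>0$.*

1. *For every $1\le q<2$ there are a probability space and a parametric class $F$ of doubling dimension $d$, satisfying (1), such that every class $G\supset F$ has*
$$\kappa(G)\ge1+\frac s{s+2},\qquad s=d\Big(1-\frac q2\Big).$$
*Every convex class $G\supset F$ has $\kappa(G)\ge1+d/(d+2)$.*
2. *There are a probability space and a parametric class $F$ of covering exponent $d$ such that every class $G\supset F$ has $\kappa(G)\ge1+d/(d+2)$.*

*Each of these bounds is attained by a superclass from Theorem 2.*

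*Proof.* All the asserted bounds are below $2$, so we may assume $\kappa(G)<2$. By Lemma 4, the closure of $G$ is then compact and has no nup point of supremum norm at most $4$.

Put $\rho_j=2^{-j/d}$ and $\sigma_j=\rho_j^{q-1}$. Let the probability space carry a uniform variable $\zeta\in[0,1]$ and uniform signs $\chi_u$, indexed by the finite words $u$ over $\{-1,1\}$, all independent. For a word of length $j$, set
$$e_u=\mathbf 1\{\zeta\le\sigma_j^2\}\,\chi_u/\sigma_j .$$
These functions are orthonormal, with $\|e_u\|_1=\sigma_j$ and $\|e_u\|_\infty=1/\sigma_j$. For $\omega\in\{-1,1\}^{\mathbb N}$, let $\omega|j$ be its prefix of length $j$, and define
$$f_\omega=a\sum_{j\ge0}\rho_j\,\omega_{j+1}\,e_{\omega|j},\qquad a=1-2^{-(2-q)/d}.$$
The series converges uniformly and $|f_\omega|\le1$. Let $F=\{f_\omega\}$.

If the longest common prefix of $\omega$ and $\omega'$ has length $i$, then
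$$2a\rho_i\le\|f_\omega-f_{\omega'}\|\le C\rho_i,\qquad\|f_\omega-f_{\omega'}\|_1\le C\rho_i^q,\qquad\|f_\omega-f_{\omega'}\|_\infty\le2\rho_i^{2-q}.$$
The last estimate shows that $F$ is parametric. The first gives doubling dimension $d$, and the first two give (1).

Fix a word of length $i$ and let $j>i$. For each of its $M=2^{j-i}$ extensions $u$ of length $j$, choose two sequences that begin with $u$ and have opposite next letters. With respect to the functions $e_u$, the corresponding members of $F$ form an $(M,a\rho_j,\sigma_j,C\rho_i)$-cluster.

Choose $1<\beta<2/q$ and $j=\lfloor\beta i\rfloor$. Since $\rho_j\sigma_j\ge\rho_i^{\beta q}$ and $\beta q<2$, condition (10) holds for large $i$. By Theorem 3, the entropy of $G$ is at least $c2^{(\beta-1)i}$ at a radius $r$ of order $2^{-\beta i/d-(\beta-1)i/2}$. Along these radii,
$$\log N(r,G)\ge c'r^{-2s_\beta/(s_\beta+2)},\qquad s_\beta=d(1-1/\beta).$$
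The first part of Lemma 4 gives $\kappa(G)\ge1+s_\beta/(s_\beta+2)$. Now let $\beta\to2/q$.

If $G$ is convex, we may take $i=0$. The entropy is then at least $c2^j$ at a radius of order $2^{-j/d-j/2}$, and Lemma 4 gives $\kappa(G)\ge1+d/(d+2)$.

For the second assertion, let $F$ consist of $0$ and the functions $\pm\rho_j\chi_u$, where $j\ge0$ and $u$ has length $j$. Its covering numbers are $O(\rho^{-d})$ even in the supremum norm. The functions of level $j$ form a $(2^j,\rho_j,1,2\rho_j)$-cluster, which satisfies (10) for large $j$. The calculation just made for convex classes now applies to every $G\supset F$.

Finally, the two examples have types $(q,d(1-q/2))$ and $(1,d)$, and both have covering exponent $d$. Theorem 2 supplies the matching upper bounds. ∎

At the endpoint $q=2$ the saving is largest, and it occurs for a familiar class.

**Corollary 2.** *Let $b>4$, let $\mu$ be uniform on the sphere $S^\ell\subset\mathbb R^{\ell+1}$ with $\ell\geq1$, and let $F$ consist of the functions $f_y(x)=\operatorname{sign}(y\cdot x)$, $y\in S^\ell$. Then*
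$$\kappa(F)\ge2,\qquad\min_{G\supset F\text{ convex}}\kappa(G)=1+\frac\ell{\ell+1},\qquad\min_{G\supset F}\kappa(G)=\kappa(F^+)=1 .$$

*Proof.* Every member of $F$ is a best approximation of $0$, so Lemma 4 gives $\kappa(F)\ge2$.

The class has finite VC dimension, and $\|f_y-f_{y'}\|^2$ is $4/\pi$ times the angle between $y$ and $y'$. It therefore has doubling dimension $2\ell$ and type $(2,0)$. Theorem 2 gives both upper bounds. Using two halfspaces at distance $\sqrt{5\varepsilon}$ as targets, (2) and Pinsker's inequality show that every superclass has $n_G(\varepsilon)\ge c/\varepsilon$.

Since $F=-F$, its closed convex hull contains $\int f_y\,\psi(y)\,d\mu(y)$ whenever $\|\psi\|\le1$. This transform multiplies spherical harmonics of odd degree $k$ by a number whose modulus is of order $k^{-(\ell+1)/2}$ [18]. The hull thus contains a ball of radius $ck^{-(\ell+1)/2}$ in the span of the odd harmonics of degree at most $k$, which has dimension of order $k^\ell$. Its entropy at radius $r$ is therefore at least $cr^{-2\ell/(\ell+1)}$ for small $r$, and Lemma 4 completes the proof. ∎

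## 5 Conclusion

For a fixed input distribution, the geometric condition of [16] can be enforced at all bounded targets by a class much smaller than the convex hull. For parametric classes of doubling dimension $d$, the effect is to replace $d$ by $d/2$ in the exponent of the convex hull. For $\pm1$-valued classes of this kind, the dimension leaves the exponent altogether. These savings are optimal in the worst case when $b>4$, and global covering numbers alone then guarantee no saving in the exponent.

The lower bound uses the label range to make the contraction factor in (12) smaller than $1/\sqrt2$. It uses a single class at all accuracies to exclude nup points. We have not determined the optimal exponents for narrower label ranges, or for superclasses that vary with $\varepsilon$.
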